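# A SHORT PROOF OF THE ORACLE INEQUALITY FOR MULTIWAVELET DENOISING

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* Efromovich (2001) showed that the Efromovich–Pinsker biwavelet estimator and, for cristina biwavelets, its derivative mimic blockwise smoothing oracles. The result concerns unbiased empirical coefficients, independent sub-Gaussian regression errors, a transform with bounded covariance and nondegenerate block variances, bounded thresholds and sufficiently long blocks. In this article the theorem is derived from one pointwise inequality for hard thresholding and one Chernoff bound, both proved in full. Normal and non-normal errors are treated together, the original assumption of $m$-dependence is removed, and an explicit order for the excess risk is obtained. The exponent in the condition on the blocks depends on the upper bound for the thresholds. The original notation suppresses this dependence, and an example shows that it is unavoidable.

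*AMS subject classification.* Primary 62G05; secondary 60E15.

*Key words and phrases.* Adaptation, blockwise shrinkage, correlated noise, derivative estimation, oracle inequality, quadratic form.

## 1. Introduction

A multiwavelet transform needs a prefilter, and the prefilter turns white noise into correlated and nonstationary noise. The Efromovich–Pinsker (EP) estimator is well suited to such noise because it uses nothing but variances. Theorem 1 of Efromovich (2001) justifies it. Under the conditions recalled in Section 4, the risk of the estimator is within a constant factor of the risk of an oracle. Under stronger conditions on blocks and thresholds the factor tends to one.

The original proof distinguishes four cases, according to the sizes of the empirical and the true energy of a block. It then needs a variance bound for the empirical energy, an exponential bound for the product of signal and noise, and an exponential bound for the energy of the noise. The last is established twice, once for normal errors and once for $m$-dependent coefficients.

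Which of these steps does the theorem really require? To see the answer, let us normalize a block so that its noise has unit expected energy, and let $a$ be the energy of the signal. The oracle multiplies the data by $a/(1+a)$, and this number is also its risk. The EP estimator multiplies them by $\hat a/(1+\hat a)$, where $\hat a$ is a hard threshold estimate of $a$. Thus the problem is to estimate a single number.

The error of the unbiased estimate of $a$ has two parts. The first is the product of signal and noise. Its variance is at most $a$ times a small factor, so the oracle's risk absorbs it whatever the size of the signal, and no tail bound is needed. The second is the fluctuation of the noise energy, which does not involve the signal. A pointwise inequality separates these parts, after which only one exponential moment has to be bounded.

The article is organized as follows. Section 2 reviews related results and the sources of the tools used. Section 3 defines the estimator and the oracle. Section 4 states and discusses the theorem. The proof is given in the Appendix.

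## 2. Review of Known Results and Methods

The estimator goes back to Efromovich and Pinsker (1984). Later work on it includes Efromovich (2004), Efromovich *et al* (2004) and, for densities, Efromovich (2008). Oracle inequalities for the related blockwise Stein rules under Gaussian noise were obtained by Cai (1999) and Cavalier and Tsybakov (2001). The only proof known to us of the theorem in its present generality is that of Efromovich (2001), although we have not been able to compare the two articles of 2004 in detail. From the original proof we retain the plan of bounding the distance between the estimator and the oracle.

Pointwise inequalities for threshold rules are a classical device; see Delyon and Juditsky (1996). Chesneau, Fadili and Starck (2010) use one for Stein block thresholding under general noise, and they obtain rates of convergence for sufficiently large thresholds. Inequality (A.2) below is of the same kind. Here it is applied to the energy of a block rather than to its coefficients, and only the noise energy is truncated. This is what permits vanishing thresholds and a factor tending to one.

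Lemma 1 in the Appendix is a version of the inequality of Hanson and Wright (1971); see also Rudelson and Vershynin (2013). Its method is not new. Replacing the errors by normal variables one at a time is the argument of Ziemann (2025), and a joint bound for the linear and diagonal terms appears in Skórski (2026). Averaging a moment generating function over a normal argument is a standard step, used for instance by Hsu, Kakade and Zhang (2012). We prove the lemma completely, in a form where the constant of the moment assumption stays outside the exponent.

## 3. EP Estimator and Oracle

Consider the regression model
$$Y_l=f(l/n)+\epsilon_l,\qquad l=1,\ldots,n, \tag{3.1}$$
and set $\mathbf e=(\epsilon_1,\ldots,\epsilon_n)^T$. Let $\mathcal P$ be the prefilter, $\mathcal M$ the discrete biwavelet transform, and $V=\mathcal M\mathcal P\mathcal P^T\mathcal M^T$. As in Efromovich (2001), the empirical coefficients are taken to be unbiased, and their errors form the vector $n^{-1/2}\mathcal M\mathcal P\mathbf e$.

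The scales used are $j_0\le j\le J^*$. Here $2^{j_0-1}\le n^{1/(2N+1)}\le 2^{j_0}$, $N$ is the regularity of the wavelet, and $J^*=\lfloor\log_2(n/\ln n)\rfloor$. The $2^j$ positions of scale $j$ are divided into $2^j/L_{jn}$ blocks of length $L_{jn}$, and each position carries two coefficients. Let $\theta_{jm}$ and $\tilde\theta_{jm}$ be the vectors of the $2L_{jn}$ true and empirical coefficients in block $m$. With $|\cdot|$ the Euclidean norm, write
$$\sigma_j^2=E|\tilde\theta_{jm}-\theta_{jm}|^2=2L_{jn}v_jn^{-1}.$$
Thus $v_j$ is the average of the diagonal of $V$ over a block. As in the original setting, it is common to the blocks of a scale.

The oracle $\hat f_n^*$ and the EP estimator $\hat f_n$ both keep the empirical scaling coefficients at scale $j_0$ and discard the scales above $J^*$. They multiply $\tilde\theta_{jm}$ by
$$\Lambda^*_{jm}=\frac{|\theta_{jm}|^2}{|\theta_{jm}|^2+\sigma_j^2}
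\quad\text{and}\quad
\hat\Lambda_{jm}=\Big(1-\frac{\sigma_j^2}{|\tilde\theta_{jm}|^2}\Big)I\big(|\tilde\theta_{jm}|^2>(1+c_{jn})\sigma_j^2\big), \tag{3.2}$$
respectively, where $c_{jn}>0$ are the thresholds. These are the procedures (5.5) and (5.8) of Efromovich (2001), with the weights written as in the Appendix of that article.

Let $\nu=0$ for denoising and $\nu=1$ for recovery of the derivative. The loss $\|\cdot\|^2$ is the sum of squared coefficients. For $\nu=1$ a cristina biwavelet is used and the coefficients refer to its roughened system. Differentiation then maps the scaling part to the scaling part and multiplies the wavelet coefficients of scale $j$ by $-2^j$; see Lakey, Massopust and Pereyra (1998). Denote the two risks by
$$R_n=E\|\hat f_n^{(\nu)}-f^{(\nu)}\|^2,\qquad R_n^*=E\|\hat f_n^{*(\nu)}-f^{(\nu)}\|^2 .$$
The definitions give
$$\Delta_n\stackrel{\rm def}{=}E\|\hat f_n^{(\nu)}-\hat f_n^{*(\nu)}\|^2=\sum_{j,m}2^{2j\nu}E|(\hat\Lambda_{jm}-\Lambda^*_{jm})\tilde\theta_{jm}|^2, \tag{3.3}$$
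$$R_n^*\ge\sum_{j,m}2^{2j\nu}E|\Lambda^*_{jm}\tilde\theta_{jm}-\theta_{jm}|^2=\sum_{j,m}2^{2j\nu}\sigma_j^2\Lambda^*_{jm}. \tag{3.4}$$
The equality in (3.4) is the decomposition into squared bias $(1-\Lambda^*_{jm})^2|\theta_{jm}|^2$ and variance $(\Lambda^*_{jm})^2\sigma_j^2$. Nothing else about wavelets will be needed.

## 4. Asymptotic Properties of the Estimator

ASSUMPTION 1. For all $n$, the eigenvalues of $V$ are at most $\lambda^*<\infty$, and $v_j\ge v_*>0$ for $j_0\le j\le J^*$.

ASSUMPTION 2. The errors in (3.1) are independent, with zero mean and unit variance. There are $t_0>0$ and $C_0<\infty$ such that, for all $n$ and all unit vectors $\mathbf b$,
$$E\exp\{t_0(\mathbf b^T\mathbf e)^2\}\le C_0. \tag{4.1}$$

Both follow from the assumptions of Efromovich (2001). Standard normal errors satisfy (4.1) with $t_0=1/4$ and $C_0=\sqrt2$. In the non-normal case that article requires (4.1) together with $m$-dependence along the streams of coefficients, and the latter is not assumed here. Its separate bound $v^*$ on the diagonal of $V$ is also unnecessary, since $\lambda^*$ is such a bound.

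THEOREM 1. *In the setting of Section 3, let Assumptions 1–2 hold, let $\nu\in\{0,1\}$, and fix $\bar c\ge1$. There are positive constants $\kappa=\kappa(t_0,\lambda^*,v_*,\bar c)$ and $C=C(t_0,\lambda^*,v_*,\bar c,C_0)$ with the following property. If*
$$(L_{jn}c_{jn}^2)^{-1}+c_{jn}\le d_n\le\bar c,\qquad j_0\le j\le J^*, \tag{4.2}$$
*and*
$$\sum_{j=j_0}^{J^*}2^{j(1+2\nu)}L_{jn}^{-1/2}\exp\{-\kappa L_{jn}c_{jn}^2\}\le d_n'\,nR_n^*, \tag{4.3}$$
*then*
$$R_n\le\Big(1+\sqrt{Cd_n(1+d_n')}\Big)^2R_n^*. \tag{4.4}$$
*In particular, $R_n$ is at most a constant multiple of $R_n^*$ when $d_n'$ is bounded. If in addition $d_n=o(1)$, then $R_n\le(1+o(1))R_n^*$.*

The last two assertions contain (5.10) and (5.11) of Efromovich (2001). Note that the sharp assertion no longer requires $d_n'=o(1)$. The proof also shows that $L_{jn}^{-1/2}$ in (4.3) may be replaced by $L_{jn}^{-1}$.

Let us comment on $\kappa$. The original statement bounds $d_n$ by a generic constant, which is our $\bar c$, and does not list this constant among the arguments of $\kappa$. For the sharp assertion this makes no difference, because $\bar c=1$ serves for all large $n$. For the assertion with a constant factor, $\bar c$ has to be fixed before $\kappa$ is chosen.

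Indeed, take any $\kappa>0$, and let $f=0$, $\nu=0$, $V=I$ and $N\ge1$, with normal errors. Use the constant threshold $c=\max(1,8/\kappa)$ and a block length $L$ that is a power of two with $\ln n\le\kappa Lc^2<2\ln n$. Then $R_n^*=2^{j_0+1}/n\le4n^{-2/3}$, and for large $n$ conditions (4.2)–(4.3) hold with $d_n=c+1$ and $d_n'=1$. A block passes the threshold with probability
$$P\big(\chi^2_{2L}>2L(1+c)\big)\ge P(\chi_2^2>4Lc)=e^{-2Lc}\ge n^{-1/2},$$
and then its loss is at least $L/n$. The finest scale alone gives $R_n\ge2^{J^*}n^{-3/2}\ge n^{-1/2}/(2\ln n)$, so $R_n/R_n^*\to\infty$. Thus no $\kappa$ works for all $\bar c$ at once.

## Conclusion

The EP weight is the oracle's weight evaluated at a hard threshold estimate of the block energy. From this point of view, the oracle inequality of Efromovich (2001) reduces to a scalar inequality and a bound on the noise energy. Under Assumptions 1–2 and conditions (4.2)–(4.3), one argument covers normal and non-normal errors, the signal and its derivative, and both constant-factor and sharp mimicking.

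## Appendix

PROOF OF THEOREM 1. Below, $C$ denotes constants that depend only on $t_0,\lambda^*,v_*,\bar c$ and $C_0$. Fix a block, drop the indices, and set
$$\theta=\theta_{jm}/\sigma_j,\qquad \xi=(\tilde\theta_{jm}-\theta_{jm})/\sigma_j .$$
Then $\xi=A\mathbf e$ for a nonrandom matrix $A$ with $\operatorname{tr}(A^TA)=E|\xi|^2=1$. The covariance matrix $AA^T$ is a principal submatrix of $V$ divided by $2Lv_j$. Hence its eigenvalues, and those of $A^TA$, are at most $\rho=\lambda^*/(2Lv_*)$. Define
$$a=|\theta|^2,\qquad W=|\xi|^2-1,\qquad X=|\theta+\xi|^2-1=a+2\theta^T\xi+W,\qquad \hat a=XI(X>c).$$
By (3.2), $\Lambda^*=a/(1+a)$ and $\hat\Lambda=\hat a/(1+\hat a)$. Since $1+X\le(1+c)(1+\hat a)$,
$$|(\hat\Lambda-\Lambda^*)(\theta+\xi)|^2=\frac{(\hat a-a)^2(1+X)}{(1+a)^2(1+\hat a)^2}\le(1+c)\,\frac{(\hat a-a)^2}{1+a}. \tag{A.1}$$

Let $w$ be the point of $[-c/2,c/2]$ nearest to $W$, and write $X=a+U+w$. Then $|U|\le2|\theta^T\xi|+Z$, where $Z=(|W|-c/2)_+$. We claim that
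$$|\hat a-a|\le2\min(a,c)+2|U|. \tag{A.2}$$
If $X\le c$, the left side equals $a$, and $a\le 3c/2+|U|$. If $X>c$, the left side equals $|U+w|$, and $|w|\le c/2<a+|U|$ gives $|w|\le\min(a,c)+|U|$. In either case (A.2) follows.

Now $\min(a,c)^2\le ac$ and $E(\theta^T\xi)^2\le\rho a$. Therefore (A.1) and (A.2) yield
$$E|(\hat\Lambda-\Lambda^*)(\theta+\xi)|^2\le12(1+c)\big[(c+4\rho)\Lambda^*+EZ^2\big]. \tag{A.3}$$
To bound $EZ^2$ we use the following lemma, whose proof closes the Appendix.

LEMMA 1. *Under Assumption 2 there is $K=K(t_0)\ge1$ such that every symmetric $n\times n$ matrix $B$ of operator norm at most $1/(16K)$ satisfies*
$$E\exp\{\mathbf e^TB\mathbf e-\operatorname{tr}B\}\le C_0\exp\{8K^2\operatorname{tr}B^2\}.$$

Set
$$\kappa=\frac{v_*}{64K^2\bar c\lambda^*},\qquad t=4\kappa Lc=\frac{c}{32K^2\bar c\rho}.$$
Because $c\le\bar c$, the lemma applies to $B=\pm tA^TA$. For these matrices $\mathbf e^TB\mathbf e-\operatorname{tr}B=\pm tW$ and $8K^2\operatorname{tr}B^2\le8K^2t^2\rho\le tc/4$. The inequality $x_+^2\le e^x$ and (4.2) then give
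$$EZ^2\le t^{-2}e^{-tc/2}E\{e^{tW}+e^{-tW}\}\le2C_0t^{-2}e^{-tc/4}\le Cd_nL^{-1}e^{-\kappa Lc^2}. \tag{A.4}$$

Condition (4.2) also gives $c\le d_n$ and $L^{-1}\le\bar c^2d_n$, so $c+4\rho\le Cd_n$. Multiply (A.3) by $2^{2j\nu}\sigma_j^2$ and sum over the blocks. Scale $j$ has $2^j/L_{jn}$ blocks, and $\sigma_j^2\le2L_{jn}\lambda^*/n$. By (3.3), (3.4), (A.4) and (4.3),
$$\Delta_n\le Cd_n\Big[R_n^*+n^{-1}\sum_{j=j_0}^{J^*}2^{j(1+2\nu)}L_{jn}^{-1}e^{-\kappa L_{jn}c_{jn}^2}\Big]\le Cd_n(1+d_n')R_n^*.$$
The triangle inequality $R_n^{1/2}\le(R_n^*)^{1/2}+\Delta_n^{1/2}$ now gives (4.4).

PROOF OF LEMMA 1. Put $M_l=\sup_u e^{-u^2/(4t_0)}Ee^{u\epsilon_l}\ge1$. For $\mathbf u=|\mathbf u|\mathbf b$ we have $\mathbf u^T\mathbf e\le|\mathbf u|^2/(4t_0)+t_0(\mathbf b^T\mathbf e)^2$. Hence independence and (4.1) imply $\prod_lM_l\le C_0$. Averaging $Ee^{u\epsilon_l}\le M_le^{u^2/(4t_0)}$ over $u\sim N(0,t_0)$ gives $Ee^{t_0\epsilon_l^2/2}\le\sqrt2M_l$.

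For real $u$ and $|s|\le t_0/8$, the variable $H=u\epsilon_l+s(\epsilon_l^2-1)$ has zero mean, and
$$H^2\le(u^2+s^2)(1+\epsilon_l^4),\qquad |H|\le2u^2/t_0+t_0(1+\epsilon_l^2)/4 .$$
Set $K_1=\sqrt2\sup_x(1+x^4)e^{t_0(1-x^2)/4}$ and $K=K_1+2/t_0$. From $e^H\le1+H+H^2e^{|H|}$ we get
$$Ee^H\le1+K_1M_l(u^2+s^2)e^{2u^2/t_0}\le M_le^{K(u^2+s^2)}=M_le^{Ks^2}Ee^{ug_l}, \tag{A.5}$$
where $\mathbf g=(g_1,\ldots,g_n)^T$ has independent $N(0,2K)$ entries and is independent of $\mathbf e$.

Let $B_0$ be $B$ with its diagonal replaced by zeros, so that
$$\mathbf e^TB\mathbf e-\operatorname{tr}B=\mathbf e^TB_0\mathbf e+\sum_lB_{ll}(\epsilon_l^2-1).$$
The form $\mathbf x^TB_0\mathbf x$ is affine in each coordinate, and $|B_{ll}|\le1/(16K)\le t_0/8$. Conditionally on the other coordinates, (A.5) with $s=B_{ll}$ therefore allows us to delete the $l$th diagonal term and replace $\epsilon_l$ by $g_l$, at the cost of the factor $M_le^{KB_{ll}^2}$. Doing this for $l=1,\ldots,n$ in turn gives
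$$E\exp\{\mathbf e^TB\mathbf e-\operatorname{tr}B\}\le C_0\exp\Big\{K\sum_lB_{ll}^2\Big\}E\exp\{\mathbf g^TB_0\mathbf g\}.$$
The eigenvalues $\mu_i$ of $B_0$ sum to zero, and $|\mu_i|\le1/(8K)$ because $B$ and its diagonal both have norm at most $1/(16K)$. Since $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$,
$$E\exp\{\mathbf g^TB_0\mathbf g\}=\prod_i(1-4K\mu_i)^{-1/2}\le\exp\{8K^2\operatorname{tr}B_0^2\}.$$
Finally, $\operatorname{tr}B^2=\operatorname{tr}B_0^2+\sum_lB_{ll}^2$ and $K\le 8K^2$. This proves Lemma 1 and completes the proof of Theorem 1. ∎
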